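\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qopt}{q_{\mathrm{opt}}}
\newcommand{\qlaw}{q_{\mathrm{law}}}

\title{\textbf{The cost of derivative-free randomized maximum likelihood estimation for nearly linear forward maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stavrinides and Qian showed that, for linear forward maps and in the mean-field limit, an ensemble Kalman iteration converges exponentially fast to randomized maximum likelihood estimators, at one forward evaluation per member per iteration. This work asks how far any derivative-free algorithm can extend that performance. We consider forward maps on $\R^d$ within a small normalized $C^2$ distance $\kappa$ of a known linear map of bounded norm, with Gaussian prior and noise and data of typical size. We count exact forward evaluations per ensemble member. Suppose that the ensemble has at most $\exp(d^{1/4})$ members, that $\kappa^2d$ exceeds a constant, and that the error tolerance is a small fixed multiple of $\kappa$. Then solving the randomly perturbed optimization problems costs $\Theta(d)$ evaluations per member. Sampling the distribution of their solutions, with the error measured in Wasserstein distance, costs $\Theta(\kappa^2d)$. Sampling the Bayesian posterior exactly costs at most $1+O(\kappa)$. Thus the randomized maximum likelihood distribution can be much more expensive than the posterior it approximates. The cost $\kappa^2d$ is attained by a new sampler that uses the noise of its gradient estimates as part of the random perturbation. We also show that ensemble Kalman randomized maximum likelihood estimation, with a large enough finite ensemble, has error $O(\kappa)$ with high probability. In the regime above, no method with $o(d)$ evaluations per member improves this order.
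\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian inverse problem asks for the distribution of a parameter $v\in\R^d$ given noisy observations of $H(v)$ \cite{stuart}. Randomized maximum likelihood estimation (RMLE) \cite{kitanidis,oliver,bardsley} approximates this distribution by optimization. One perturbs the data and the prior mean at random, solves the resulting least squares problem, and repeats. The solutions are exact posterior samples when $H$ is linear and the prior and noise are Gaussian.

When derivatives of $H$ are unavailable, a finite-difference gradient costs about $d$ forward evaluations. Ensemble methods \cite{chenoliver,iglesias,evensen} avoid this expense by letting all members share one empirical linearization. The ensemble Kalman RMLE method of Stavrinides and Qian \cite{SQ} assigns a fixed perturbed problem to each member and updates all members with a common Kalman gain. For linear $H$, they prove that the mean-field particles converge exponentially fast to the solutions of their own problems. When the regularized iteration is started from the prior, their rate does not depend on $d$. The cost of differentiation is thus spread over the ensemble, and the cost per sample is only logarithmic. They leave the analysis of nonlinear problems to future work.

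A shared linearization is not expected to give exact minimizers for nonlinear $H$ \cite{evensen}. That is a limitation of one update rule. It leaves open whether a better algorithm, perhaps with a much larger ensemble, could perform nonlinear RMLE at a similar cost per member. We show that none can, even close to the linear case, and we find the true cost.

Lower bounds for optimization from function values go back to \cite{NY}; see \cite{duchi} for stochastic objectives and \cite{zhang1,zhang2} for recent results. The query complexity of sampling and integration is studied in \cite{GLL,chewi,openai,zhou}. These results do not answer our question, for two reasons. First, they concern a single output, and the cost of one output may be shared among many: a linear map is learned from $d$ evaluations, after which every RMLE sample is free. Second, the sampling results concern the Gibbs density of the queried function. Here that density is the posterior, which is easy to sample throughout the class we study. The density of the RMLE distribution involves first and second derivatives of $H$.

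We work with maps within a small normalized $C^2$ distance $\kappa$ of a known linear map, under the assumptions of Section~\ref{sec:formulation}. Our results are as follows.
\begin{enumerate}
\item We prove lower bounds for all adaptive randomized algorithms. For ensembles of size at most $\exp(d^{1/4})$ and error at most $c\kappa$, solving the perturbed problems needs $\Omega(d)$ evaluations per member when $d$ is large. Matching only the distribution of the solutions needs $\Omega(\kappa^2d)$ when $\kappa^2d$ is large. The same bounds hold for every larger ensemble at a smaller, explicit tolerance.
\item We give a sampler for the RMLE distribution with cost $O((1+\kappa^2d)\log(\kappa/\epsilon))$, for Wasserstein errors $e^{-c/\kappa^2}\le\epsilon\le\kappa/2$. Together with a finite-difference iteration, it shows that both lower bounds are tight when $\epsilon$ is a small fixed multiple of $\kappa$.
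\item We show that ensemble Kalman RMLE attains error $O(\kappa)$ with high probability once the ensemble size exceeds a multiple of the parameter and data dimensions. We also show that exact posterior samples cost at most $1+O(\kappa)$ evaluations each.
\end{enumerate}

Several ingredients have precedents. Hard functions made of independent cells in blocks of coordinates appear in \cite{GLL}. Reduction to adaptive linear measurements of a random vector is classical for Gaussian vectors \cite{TWW} and is used in \cite{zhang2,zhou}. We need bounded coefficients, and we obtain a version for the cube from Ball's slicing theorem \cite{ball}. That sampling can tolerate gradient noise underlies \cite{welling}. The closest work to our upper bound is \cite{CCDR}, which samples log-concave densities to high accuracy from stochastic gradients by a Bernoulli factory. A data-dependent sign is used to shift a Gaussian in \cite{onepoint}, and telescoping gradient differences are standard in variance reduction \cite{sarah}.

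Section~\ref{sec:background} fixes the setting and the cost model. Section~\ref{sec:results} states the results and the new sampler. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

We describe the inverse problem in Section~\ref{sec:formulation}, the method of \cite{SQ} in Section~\ref{sec:ekrmle}, and the cost model in Section~\ref{sec:model}.

\subsection{Problem formulation}\label{sec:formulation}

We use whitened coordinates, so that the prior is $\N(0,I_d)$ and the noise is $\N(0,I_n)$. Given data $y\in\R^n$, the posterior density is proportional to $\exp(-\frac12\|y-H(v)\|^2-\frac12\|v\|^2)$. RMLE draws independent perturbations $z\sim\N(y,I_n)$ and $\xi\sim\N(0,I_d)$ and returns
\begin{equation}\label{eq:rmle}
v_\star=\operatorname*{argmin}_{v\in\R^d}\ \tfrac12\|z-H(v)\|^2+\tfrac12\|v-\xi\|^2 .
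\end{equation}
This is the regularized problem of \cite{SQ}. For continuous $H$ the minimizer is almost surely unique. Indeed, for fixed $z$ every minimizer is a subgradient at $\xi$ of the finite convex function $\xi\mapsto\max_v\{\ip{\xi}{v}-\frac12\|v\|^2-\frac12\|z-H(v)\|^2\}$, which is differentiable almost everywhere.

Fix $A\in\R^{n\times d}$ and set $R=1+\|y\|$. Throughout, we assume that for some $L\ge1$,
\begin{equation}\label{eq:assume}
\|A\|\le L,\qquad \sqrt n\le LR .
\end{equation}
The second condition is automatic for $n=1$. It is also typical for large $n$, because whitened noise has norm about $\sqrt n$. Norms are Euclidean or the induced operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We study the class
\[
\cH_\kappa=\Big\{H(v)=Av+f(v)\ :\ f\in C^2,\ \ \|f(v)\|,\ \|Df(v)\|,\ \|D^2f(v)\|\le\kappa/R\ \text{ for all }v\Big\}.
\]
Thus $\kappa$ is the size of the nonlinearity multiplied by the scale of the data.

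The letters $c,C$ denote positive constants that depend only on $L$ and may change from line to line. We always assume $0<\kappa\le\kappa_0$, where $\kappa_0\le1$ is sufficiently small and depends only on $L$.

\subsection{Ensemble Kalman RMLE}\label{sec:ekrmle}

Let $(z^{(j)},\xi^{(j)})$, $j=1,\dots,J$, be independent perturbations, with minimizers $v_\star^{(j)}$. Write $\bar z^{(j)}=(z^{(j)},\xi^{(j)})$ and $\bar H(v)=(H(v),v)$. The method of \cite{SQ} iterates
\begin{equation}\label{eq:ek}
v_{i+1}^{(j)}=v_i^{(j)}+K_i\big(\bar z^{(j)}-\bar H(v_i^{(j)})\big),\qquad
K_i=\Cov[v_i,\bar H(v_i)]\big(\Cov[\bar H(v_i)]+I\big)^{-1},
\end{equation}
where $\Cov$ is the sample covariance over the ensemble, normalized by $J-1$. Each iteration evaluates $H$ once per member.

\subsection{Derivative-free algorithms and their cost}\label{sec:model}

An algorithm knows $A$, $y$, $L$, $\kappa$, $J$ and a tolerance $\epsilon$. It evaluates $H$ exactly at adaptively chosen points, and it returns $\hat v^{(1)},\dots,\hat v^{(J)}$. Its rules are measurable and may be randomized, and all other computation is free. Its \emph{cost} is the expected number of evaluations divided by $J$, maximized over $H\in\cH_\kappa$. Revealing $A$ strengthens the lower bounds and isolates the cost of the nonlinearity.

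We distinguish two tasks, both based on the requirement
\begin{equation}\label{eq:error}
\frac1J\sum_{j=1}^J\E\big\|\hat v^{(j)}-v_\star^{(j)}\big\|\le\epsilon .
\end{equation}
\begin{itemize}
\item \emph{Solving the perturbed problems.} The algorithm receives the $J$ random perturbations, and \eqref{eq:error} must hold for every $H\in\cH_\kappa$. The infimum of the cost is $\qopt(J,\epsilon)$.
\item \emph{Sampling the RMLE distribution.} For every $H\in\cH_\kappa$, \eqref{eq:error} must hold under some coupling of the output with $J$ independent perturbations. The infimum of the cost is $\qlaw(J,\epsilon)$.
\end{itemize}
The second task bounds the Wasserstein-1 distance between the output and $J$ independent RMLE samples, where the distance between two ensembles is the average distance between corresponding members. Clearly $\qlaw\le\qopt$.

\section{The cost of randomized maximum likelihood estimation}\label{sec:results}

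Section~\ref{sec:linear} compares \eqref{eq:rmle} with its linear counterpart. Sections~\ref{sec:lowerresults}--\ref{sec:comparison} state the main results, whose proofs are deferred.

\subsection{The linear solution}\label{sec:linear}

Let $\Sigma=(I+A^\top A)^{-1}$. For $f=0$, the minimizer and its residual are
\[
w=\Sigma(\xi+A^\top z),\qquad s=z-Aw=(I+AA^\top)^{-1}(z-A\xi).
\]
Since $\xi+A^\top z$ and $z-A\xi$ are uncorrelated, $w$ and $s$ are independent Gaussian vectors. Their covariances, $\Sigma$ and $(I+AA^\top)^{-1}$, lie between $(1+L^2)^{-1}I$ and $I$, and $\E s=(I+AA^\top)^{-1}y$. Put $S=1+\|s\|/R$. Gaussian concentration and \eqref{eq:assume} give
\begin{equation}\label{eq:tail}
\Prob(S>L+2+t)\le e^{-t^2/2},\qquad t\ge0 .
\end{equation}

\begin{proposition}\label{prop:basic}
Up to an additive constant, the objective in \eqref{eq:rmle} equals
\begin{equation}\label{eq:Psi}
\Psi(v)=\tfrac12\|v-w\|^2+\tfrac12\|A(v-w)+f(v)\|^2-\ip{s}{f(v)} .
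\end{equation}
Its minimizer satisfies
\begin{equation}\label{eq:stat}
v_\star=w+\Sigma g(v_\star),\qquad g(v)=Df(v)^\top(z-H(v))-A^\top f(v).
\end{equation}
If $\|f\|\le\delta/R$ and $\|Df\|\le\delta/R$ everywhere, then
\begin{equation}\label{eq:apriori}
\|v_\star-w\|\le2\delta S,\qquad \|z-H(v_\star)-s\|\le2\delta S .
\end{equation}
\end{proposition}

\begin{proof}
We have $z-H(v)=s-A(v-w)-f(v)$ and $w-\xi=A^\top s$. Expanding the squares gives \eqref{eq:Psi}, and \eqref{eq:stat} is the first-order condition for \eqref{eq:rmle}. Let $X\ge0$ be defined by $X^2=\|v_\star-w\|^2+\|z-H(v_\star)-s\|^2$. From $\Psi(v_\star)\le\Psi(w)$ we get $X^2\le\|f(w)\|^2+2(\delta/R)\|s\|X$. Hence $X\le\|f(w)\|+2\delta\|s\|/R\le2\delta S$.
\end{proof}

Ignoring the nonlinearity therefore causes an error of at most $C\kappa$. The question is what it costs to do better.

\subsection{Lower bounds}\label{sec:lowerresults}

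\begin{theorem}\label{thm:lower}
There are $c,C>0$ such that the following hold for all $A$ and $y$ satisfying \eqref{eq:assume}, all $\kappa\le\kappa_0$, all $J\ge1$, and all $\epsilon\le c\,\kappa\,J^{-1/d^{1/4}}$.
\begin{enumerate}[(a)]
\item If $d\ge C$, then $\qopt(J,\epsilon)\ge c\,d$.
\item If $\kappa^2d\ge C$, then $\qlaw(J,\epsilon)\ge c\,\kappa^2d$.
\end{enumerate}
\end{theorem}

The factor $J^{-1/d^{1/4}}$ is at least $1/e$ when $J\le\exp(d^{1/4})$. Some dependence on $J$ is to be expected, since an enormous ensemble could pay for a table of $H$. The theorem applies near every linear problem that satisfies \eqref{eq:assume}. The hard maps are smooth, and their nonlinear part takes values in a single direction of $\R^n$.

\subsection{A sampler for the RMLE distribution}\label{sec:sampler}

Part (b) suggests that the RMLE distribution might be sampled for less than the price of one gradient. It can. Equation \eqref{eq:stat} reads
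\[
v_\star=\Sigma\big(A^\top z+\xi+g(v_\star)\big),
\]
so only the sum $\xi+g(v_\star)$ is needed. We generate this sum without learning either term. The perturbation $\xi$ is released in pieces of decreasing size, and each piece serves as the estimation noise for one fixed-point correction.

We first truncate very large residuals. Let $\Pi$ be the projection onto the ball of radius $R/(8\kappa)$ about the origin of $\R^n$, and define
\[
\bar g(v)=Df(v)^\top\Pi(z-H(v))-A^\top f(v),\qquad
\Lambda(v)=\frac{\kappa}{R}\|\Pi(z-H(v))\|+(2L+1)\kappa .
\]
Since $\Pi$ is nonexpansive and $\kappa_0$ is small, for all $v,v'$ we have
\begin{equation}\label{eq:lip}
\|\bar g(v)\|\le\Lambda(v),\qquad \|\bar g(v)-\bar g(v')\|\le\Lambda(v)\|v-v'\|,\qquad \Lambda(v)\le\tfrac14 .
\end{equation}

\begin{algorithm}[ht]
\caption{One sample from the RMLE distribution}\label{alg:main}
\textbf{Input:} number of stages $k_*$. Set $\sigma_k=2^{-k}/\sqrt d$ for $1\le k\le k_*$, and $\sigma_0^2=1-\sum_{k=1}^{k_*}\sigma_k^2$.
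\begin{algorithmic}[1]
\State Draw $z\sim\N(y,I_n)$ and $\xi_0\sim\N(0,\sigma_0^2I_d)$, and set $x_0=\Sigma(\xi_0+A^\top z)$
\For{$k=1,\dots,k_*$}
\State Draw $\zeta_k\sim\N(b_k,I_d)$, where $b_k=\big(\bar g(x_{k-1})-\bar g(x_{k-2})\big)/\sigma_k$ and $\bar g(x_{-1}):=0$
\State Set $x_k=x_{k-1}+\sigma_k\Sigma\zeta_k$
\EndFor
\State \Return $x_{k_*}$
\end{algorithmic}
\end{algorithm}

The vector $b_k$ in Algorithm~\ref{alg:main} is never computed. Lemma~\ref{lem:gauss} shows how to draw $\zeta_k$ from inner products $\ip{b_k}{u}$, and finite differences supply these.

\begin{theorem}\label{thm:upper}
There are $c,C>0$ such that, under \eqref{eq:assume}, for all $\kappa\le\kappa_0$, $J\ge1$ and $e^{-c/\kappa^2}\le\epsilon\le\kappa/2$:
\begin{enumerate}[(a)]
\item $\qopt(J,\epsilon)\le C\,d\,\log(\kappa/\epsilon)$,
\item $\qlaw(J,\epsilon)\le C\,(1+\kappa^2d)\log(\kappa/\epsilon)$.
\end{enumerate}
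\end{theorem}

The lower limit on $\epsilon$ comes from the rare perturbations whose residual is so large that \eqref{eq:rmle} need not be locally convex. After decreasing $\kappa_0$, the two theorems combine as follows.

\begin{corollary}\label{cor:tight}
There are $c_0,C>0$ such that, if $J\le\exp(d^{1/4})$ and $Cd^{-1/2}\le\kappa\le\kappa_0$, then
\[
\qopt(J,c_0\kappa)=\Theta(d),\qquad \qlaw(J,c_0\kappa)=\Theta(\kappa^2d),
\]
with constants depending only on $L$. Along any sequence of problems with fixed $L$, $\kappa\le\kappa_0$ and $J\le\exp(d^{1/4})$, the cost $\qlaw(J,c_0\kappa)$ is bounded if and only if $\kappa\sqrt d$ is bounded.
\end{corollary}

\subsection{Comparison with ensemble Kalman RMLE and posterior sampling}\label{sec:comparison}

For an ensemble $a^{(1)},\dots,a^{(J)}$, write $\|a\|_J=(J^{-1}\sum_j\|a^{(j)}\|^2)^{1/2}$.

\begin{proposition}\label{prop:ek}
Let $J\ge C(d+n)$, and start \eqref{eq:ek} from independent prior samples that are independent of the perturbations. With probability at least $1-Ce^{-cJ}$, for all $H\in\cH_\kappa$ and all $i\ge0$,
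\[
\|v_i-v_\star\|_J\le C\kappa+C(16/17)^i(\sqrt d+R).
\]
\end{proposition}

Without knowing $A$, the method of \cite{SQ} thus reaches error $C\kappa$ at a cost of $O(\log((d+R)/\kappa))$ per member. For large $d$ and $J\le\exp(d^{1/4})$, Theorem~\ref{thm:lower}(a) says that reducing this error to $c\kappa$ costs $\Omega(d)$. This remains true if the error is required to be small only with probability $1-c$. To see this, project each output onto the ball of radius $2\kappa S$ about its linear solution $w$. By \eqref{eq:apriori} this does not increase the error and caps it at $4\kappa S$, so the Cauchy--Schwarz inequality gives a bound in expectation.

\begin{proposition}\label{prop:post}
For $H\in\cH_\kappa$, independent exact posterior samples can be drawn at an expected cost of at most $1+C\kappa$ evaluations each.
\end{proposition}

For example, take $\kappa=d^{-1/4}$ in Corollary~\ref{cor:tight}. A posterior sample then costs at most about one evaluation, a sample from the RMLE distribution costs order $\sqrt d$, and the solution of a given perturbed problem costs order $d$.

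\section{Analysis of the lower bounds}\label{sec:lower}

Section~\ref{sec:cube} limits what adaptive linear queries reveal about a random point of a cube. Section~\ref{sec:hard} encodes such a point in a forward map. Sections~\ref{sec:proofa} and~\ref{sec:proofb} prove Theorem~\ref{thm:lower}.

\subsection{Adaptive linear queries on the cube}\label{sec:cube}

We use Ball's theorem \cite{ball}: the intersection of $[-\frac12,\frac12]^N$ with a linear subspace of codimension $k$ has $(N-k)$-dimensional volume at most $2^{k/2}$.

\begin{lemma}\label{lem:cube}
Let $\theta$ be uniform on $[-1,1]^N$. An algorithm, whose randomness is independent of $\theta$, adaptively chooses vectors $u\in\R^N$ and observes $\ip{\theta}{u}$ exactly. Let $T$ be the number of queries and $P$ the orthogonal projector onto their span. Then
\[
\E\|P\theta\|^2\le8\,\E T .
\]
\end{lemma}

\begin{proof}
First fix a subspace $V$ of dimension $k$. The projection of $\theta$ onto $V$ has density
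\[
p_V(x)=2^{-N}\operatorname{vol}_{N-k}\big([-1,1]^N\cap(x+V^\perp)\big).
\]
This density is even and log-concave, so it is largest at $0$. Ball's theorem gives $p_V(0)\le2^{-k/2}$. For $x,x'\in V$,
\[
p_V\Big(\frac{x+x'}2\Big)\ge\sqrt{p_V(x)p_V(x')}\ge\sqrt{p_V(x)/p_V(0)}\;p_V(x').
\]
The moment generating function $M(\lambda)=\E e^{\ip{\lambda}{\theta}}=\prod_i(\sinh\lambda_i)/\lambda_i$ lies between $1$ and $e^{\|\lambda\|^2/6}$. For $\lambda\in V$, multiply the last display by $2^{-k}e^{\ip{\lambda}{x+x'}/2}$ and integrate over $x'$. This gives
\[
M(\lambda)\ge2^{-k}\sqrt{p_V(x)/p_V(0)}\;e^{\ip{\lambda}{x}/2}M(\lambda/2).
\]
Taking $\lambda=3x/2$, we obtain
\begin{equation}\label{eq:density}
p_V(x)\le8^{k/2}e^{-3\|x\|^2/4}.
\end{equation}

Now fix the randomness of the algorithm, and let it stop on any list of answers for which it is undefined. Discard queries that lie in the span of earlier ones, and orthonormalize the rest. We obtain vectors $e_1,\dots,e_\tau$, with $\tau\le\min(T,N)$, and answers $t_i=\ip{\theta}{e_i}$, where $e_i$ depends only on $t_1,\dots,t_{i-1}$. Complete these vectors to an orthonormal basis by a measurable rule that uses only $t_1,\dots,t_\tau$.

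The map $\theta\mapsto(\ip{\theta}{e_i})_{i\le N}$ is a norm-preserving bijection of $\R^N$. It preserves the standard Gaussian measure, because for Gaussian $\theta$ each answer is standard normal given the previous ones. The Gaussian density depends only on the norm, so the map also preserves Lebesgue measure.

Let $D_k\subset\R^k$ be the set of answer lists at which $\tau=k$. Integrating out the last $N-k$ coordinates shows that, for uniform $\theta$, the density of the answers at $t\in D_k$ is $p_{V(t)}(\sum_{i\le k}t_ie_i)$. Here $V(t)$ is the span of $e_1,\dots,e_k$. Since $\|P\theta\|=\|t\|$, the bound \eqref{eq:density} yields
\[
\E\Big[(16\pi)^{-\tau/2}e^{\|P\theta\|^2/4}\Big]\le\sum_{k=0}^N\int_{D_k}(2\pi)^{-k/2}e^{-\|t\|^2/2}\,dt=1 .
\]
The last sum is $1$ because it adds the probabilities of $\tau=k$ for Gaussian $\theta$. Jensen's inequality gives $\E\|P\theta\|^2\le2\log(16\pi)\,\E\tau\le8\,\E T$. Finally, average over the randomness of the algorithm.
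\end{proof}

\subsection{A family of hard forward maps}\label{sec:hard}

The construction has two scales. A fast oscillation in each coordinate gives a gradient with order $d$ unknown entries. A coarser grid in each block of coordinates ensures that different members meet different unknowns. Assume that $d$ is large, and set
\begin{equation}\label{eq:params}
m=\lceil d^{1/4}\rceil,\qquad \ell=\frac{J^{-1/m}}{24\sqrt{1+L^2}},\qquad h=\frac{\ell}{\sqrt d},\qquad \delta=\kappa\ell=\kappa h\sqrt d .
\end{equation}
Since $\delta\ge c\kappa J^{-1/d^{1/4}}$, it suffices to prove Theorem~\ref{thm:lower} for $\epsilon\le c\delta$.

Choose $\lfloor d/m\rfloor$ disjoint blocks $B\subset\{1,\dots,d\}$ of size $m$. They cover at least $d/2$ coordinates. In each block, divide $\R^B$ into the \emph{cells} $Q=\ell(k+[0,1)^B)$, $k\in\mathbb{Z}^B$. Retain a finite set of cells that contains $w_B$ with probability at least $15/16$.

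Let $\chi:\R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to $1$ on $[\frac1{64m},1-\frac1{64m}]$, with $|\chi'|\le Cm$ and $|\chi''|\le Cm^2$. For a retained cell $Q$ of block $B$, and for $i\in B$, define
\[
\chi_Q(v)=\prod_{l\in B}\chi(v_l/\ell-k_l),\qquad \psi_{Q,i}(v)=\chi_Q(v)\sin(v_i/h).
\]
Collect all the functions $\psi_{Q,i}$ into a map $\psi:\R^d\to\R^N$. At each $v$, at most one cell per block contributes, so $\|\psi(v)\|\le\sqrt d$.

We have $\|\nabla\chi_Q\|\le Cm^{3/2}/\ell$, $\|\nabla^2\chi_Q\|\le Cm^3/\ell^2$ and $m^2/\ell\le4/h$. The part of $D\psi$ that belongs to one block therefore has norm at most $1/h+Cm^2/\ell$. For $\theta\in[-1,1]^N$, the corresponding block of the Hessian of $\ip{\theta}{\psi}$ has norm at most $1/h^2+Cm^2/(\ell h)+Cm^4/\ell^2$. Both matrices are block diagonal, so there is an absolute constant $C_0\ge1$ with
\begin{equation}\label{eq:Dpsi}
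\|D\psi\|\le C_0/h,\qquad \|\nabla^2\ip{\theta}{\psi}\|\le C_0/h^2 .
\end{equation}

Let $e\in\R^n$ be a unit vector with $\ip{\E s}{e}=\|\E s\|$. Define
\[
a=\frac{\kappa h^2}{C_0},\qquad \phi_\theta(v)=a\ip{\theta}{\psi(v)},\qquad H_\theta(v)=Av+\frac{\phi_\theta(v)}{R}\,e .
\]
Then $|\phi_\theta|\le ad\le\delta$ and $\|\nabla^2\phi_\theta\|\le\kappa$. Each block of $\nabla\phi_\theta$ has norm at most $\kappa h\sqrt m$, so $\|\nabla\phi_\theta\|\le\delta$. Hence $H_\theta\in\cH_\kappa$, and \eqref{eq:apriori} holds with the $\delta$ of \eqref{eq:params}. One evaluation of $H_\theta$ is one linear query on $\theta$.

Let $\theta$ be uniform on $[-1,1]^N$ and independent of the perturbations. Define
\[
\rho=\ip{s}{e}/R,\qquad \rho_0=(1+L^2)^{-1},\qquad \cE=\{\rho_0\le\rho\le2\}.
\]
Call a pair $(j,B)$ \emph{crowded} if $\|w_B^{(j)}-w_B^{(j')}\|_\infty\le3\ell$ for some $j'\ne j$.

\begin{lemma}\label{lem:hard}
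The following hold.
\begin{enumerate}[(i)]
\item The event $\cE$ is independent of $(w,\theta)$ and has probability at least $1/8$.
\item $\E|\phi_\theta(w)|\le\delta h$.
\item $\E\|\nabla\phi_\theta(w)\|^2\ge\delta^2/(24C_0^2)$.
\item Each pair $(j,B)$ is crowded with probability at most $d^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Gaussian variable $\ip{s}{e}$ has mean in $[\rho_0\|y\|,\|y\|]$ and standard deviation in $[\rho_0,1]$. The event $\cE$ occurs whenever it lies between one and two standard deviations above its mean.

(ii) We have $\E\phi_\theta(w)^2=\frac13a^2\E\|\psi(w)\|^2\le a^2d\le\delta^2h^2$.

(iii) The density $p$ of $w_i$ is unimodal and at most $\sqrt{1+L^2}$. Hence $\ell\sum_{k\in\mathbb{Z}}p(x+k\ell)\le1+\ell\sup p\le2$ for all $x$. It follows that $w_i$ is within $\ell/(64m)$ of $\ell\mathbb{Z}$ with probability at most $1/(16m)$. With probability at least $7/8$, therefore, some retained cell $Q$ of block $B$ has $\chi_Q=1$ near $w$. On this event,
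\[
\partial_i\phi_\theta(w)=(a/h)\,\theta_{Q,i}\cos(w_i/h),\qquad i\in B .
\]
Also $\E\cos^2(w_i/h)\ge\frac12(1-e^{-2\Sigma_{ii}/h^2})\ge\frac38$. Thus $\E(\partial_i\phi_\theta(w))^2\ge\frac13(\frac38-\frac18)(a/h)^2$. Sum over at least $d/2$ coordinates and use $d(a/h)^2=\delta^2/C_0^2$.

(iv) The density of $w_B$ is at most $(1+L^2)^{m/2}$. The probability is therefore at most $J(6\ell\sqrt{1+L^2})^m=4^{-m}\le m^{-2}\le d^{-1/2}$.
\end{proof}

\subsection{Solving the perturbed problems}\label{sec:proofa}

An accurate solution reveals $\nabla\phi_\theta(w)$, and the gradients at different members involve almost disjoint coordinates of $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Run an algorithm of cost $q$ and error $\epsilon\le c\delta$ on $H_\theta$. We regard the perturbations as part of its randomness. By \eqref{eq:stat},
\[
\Sigma^{-1}(v_\star-w)=\frac{\ip{e}{z-H_\theta(v_\star)}}{R}\,\nabla\phi_\theta(v_\star)-\frac{\phi_\theta(v_\star)}{R}A^\top e .
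\]
By \eqref{eq:apriori}, the first scalar factor is within $2\delta S$ of $\rho$. Moreover $\|\nabla\phi_\theta(v_\star)-\nabla\phi_\theta(w)\|\le2\kappa\delta S$ and $|\phi_\theta(v_\star)|\le|\phi_\theta(w)|+2\delta^2S$. Since $|\rho|\le S$ and $\delta\le\kappa$,
\begin{equation}\label{eq:reveal}
\big\|\Sigma^{-1}(v_\star-w)-\rho\nabla\phi_\theta(w)\big\|\le C\kappa\delta S^2+L|\phi_\theta(w)| .
\end{equation}

On the event $\cE^{(j)}$, let $\gamma^{(j)}$ be the projection of $\Sigma^{-1}(\hat v^{(j)}-w^{(j)})/\rho^{(j)}$ onto the ball of radius $\delta$ about the origin. Otherwise let $\gamma^{(j)}=0$. By \eqref{eq:error}, \eqref{eq:tail}, \eqref{eq:reveal} and Lemma~\ref{lem:hard}(ii),
\[
\frac1J\sum_j\E\Big[\mathbf 1_{\cE^{(j)}}\big\|\gamma^{(j)}-\nabla\phi_\theta(w^{(j)})\big\|\Big]\le C(\epsilon+\kappa\delta+h\delta).
\]
Obtain $\tilde\gamma^{(j)}$ from $\gamma^{(j)}$ by setting the crowded blocks to zero. By Lemma~\ref{lem:hard}(iv), the part of $\nabla\phi_\theta(w^{(j)})$ in crowded blocks has mean square norm at most $\delta^2d^{-1/2}$. Parts (i) and (iii) of the lemma now give
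\begin{equation}\label{eq:corr}
\frac1J\sum_j\E\ip{\tilde\gamma^{(j)}}{\nabla\phi_\theta(w^{(j)})}
\ge\frac{\delta^2}{192\,C_0^2}-C\delta(\epsilon+\kappa\delta+h\delta)-\delta^2d^{-1/4}\ge c\delta^2 .
\end{equation}
The last step uses that $\epsilon/\delta$, $\kappa$ and $1/d$ are small.

The sum in \eqref{eq:corr}, without the factor $1/J$, equals $\E\ip{\theta}{u}$ for
\[
u=a\sum_jD\psi(w^{(j)})\,\tilde\gamma^{(j)} .
\]
The algorithm can compute $u$. Its summands have disjoint supports, because uncrowded pairs occupy different cells. Hence $\|u\|\le\kappa h\delta\sqrt J$ by \eqref{eq:Dpsi}. Append $u$ as one further query, so that $\ip{\theta}{u}\le\|P\theta\|\,\|u\|$. Lemma~\ref{lem:cube} gives
\[
c\delta^2J\le\kappa h\delta\sqrt J\,\sqrt{8(qJ+1)} .
\]
Since $\delta=\kappa h\sqrt d$, we get $q+1\ge cd$. This proves the claim for $d\ge C$.
\end{proof}

\subsection{Sampling the RMLE distribution}\label{sec:proofb}

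A sampler need not know which perturbation its output corresponds to, so the previous argument does not apply. We use instead a statistic of the output alone. RMLE moves its samples to points where $|\phi_\theta|$ is of order $a\kappa d$ on average. An algorithm of cost $q$ can produce a well spread ensemble only with values of order $a\sqrt{d(q+1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Step 1: RMLE samples have large $|\phi_\theta|$.} Work on the event $\cE$, and put $G=\|\nabla\phi_\theta(w)\|$. By \eqref{eq:Psi}, $\Psi(v_\star)\ge-2|\phi_\theta(v_\star)|$. At the trial point $v'=w+t\nabla\phi_\theta(w)$, with $t>0$, we have
\[
\phi_\theta(v')\ge\phi_\theta(w)+tG^2-\tfrac12t^2G^2,\qquad
\|A(v'-w)+f(v')\|\le|\phi_\theta(w)|+(L+1)tG .
\]
Using $|\phi_\theta|\le1$, we get $\Psi(v')\le3|\phi_\theta(w)|-(\rho_0t-Ct^2)G^2$. Choose $t=\rho_0/(2C)$ and use $\Psi(v_\star)\le\Psi(v')$. This gives $|\phi_\theta(v_\star)|\ge cG^2-\frac32|\phi_\theta(w)|$ on $\cE$. By Lemma~\ref{lem:hard},
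\[
\E|\phi_\theta(v_\star)|\ge c\delta^2-C\delta h\ge c_1\delta^2
\]
for some $c_1>0$ depending only on $L$, because $h=\delta/(\kappa\sqrt d)$ and $\kappa^2d$ is large.

Now run an algorithm of cost $q$ and error $\epsilon\le c_1\delta/2$ on $H_\theta$. For each fixed $\theta$, apply the coupling in \eqref{eq:error} to the $\delta$-Lipschitz function $|\phi_\theta|$. Averaging the resulting inequality over $\theta$ gives
\begin{equation}\label{eq:large}
\frac1J\sum_j\E|\phi_\theta(\hat v^{(j)})|\ge\tfrac12c_1\delta^2=\tfrac12c_1C_0\,a\kappa d .
\end{equation}

\emph{Step 2: the outputs rarely share a cell.} Call $(j,B)$ \emph{repeated} if $\hat v_B^{(j)}$ lies in the same cell as $\hat v_B^{(j')}$ for some $j'<j$. Let $Z$ be the number of repeated pairs. It depends only on the output.

Fix $\theta$ and use the coupling again. Call $(j,B)$ \emph{displaced} if $\|\hat v_B^{(j)}-w_B^{(j)}\|>\ell$. If two undisplaced pairs have their outputs in the same cell, then both are crowded. Each cell thus contains at most one pair that is neither displaced nor crowded. Consequently $Z$ is at most the number of displaced pairs plus the number of crowded pairs.

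Member $j$ has at most $\sum_B\|\hat v_B^{(j)}-w_B^{(j)}\|/\ell\le\sqrt{d/m}\,\|\hat v^{(j)}-w^{(j)}\|/\ell$ displaced blocks. By \eqref{eq:error} and \eqref{eq:apriori}, the average of $\E\|\hat v^{(j)}-w^{(j)}\|$ over $j$ is at most $C\delta=C\kappa\ell$. With Lemma~\ref{lem:hard}(iv), we obtain for every $\theta$
\begin{equation}\label{eq:repeat}
\frac mJ\,\E Z\le C\kappa\sqrt{md}+\sqrt d .
\end{equation}

\emph{Step 3: large values in distinct cells are expensive.} Obtain $u^{(j)}$ from $\psi(\hat v^{(j)})$ by setting the entries of the repeated blocks to zero. These $J$ vectors have disjoint supports and norms at most $\sqrt d$. They can be computed from the output, so we append them as $J$ further queries. Then
\[
\sum_j|\phi_\theta(\hat v^{(j)})|\le a\sum_j|\ip{\theta}{u^{(j)}}|+amZ\le a\sqrt{Jd}\,\|P\theta\|+amZ .
\]
Lemma~\ref{lem:cube} gives $\E\|P\theta\|\le\sqrt{8J(q+1)}$. Combine this with \eqref{eq:large} and \eqref{eq:repeat}, and divide by $aJ\sqrt d$:
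\[
c\,\kappa\sqrt d\le\sqrt{8(q+1)}+C\kappa\sqrt m+1 .
\]
If $\kappa^2d$ is large, then so is $d/m$. The last two terms can then be absorbed on the left, and $q\ge c\kappa^2d$ follows.
\end{proof}

\section{Analysis of the upper bounds}\label{sec:upper}

Section~\ref{sec:gauss} supplies the Gaussian draw in Algorithm~\ref{alg:main}. Section~\ref{sec:proofupper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:proofcomparison} proves Propositions~\ref{prop:ek} and~\ref{prop:post}.

\subsection{Exact sampling of a Gaussian with unknown mean}\label{sec:gauss}

We use the following case of Huber's Bernoulli factory \cite[Theorem~1]{huber}. Given independent coins with unknown success probability $p\le1/3$, one can produce a coin with success probability $2p$ from at most $57$ flips in expectation.

\begin{lemma}\label{lem:gauss}
Let $b\in\R^D$ be unknown, with $0<\|b\|\le\beta$ for a known $\beta$. Let $u_1,u_2,\dots$ be independent $\N(0,I_D)$ vectors, and let $t_l=\ip{b}{u_l}$. There is a procedure that uses at most $C(1+\beta^2)$ pairs $(u_l,t_l)$ in expectation and returns a linear combination of the $u_l$ with distribution $\N(b,I_D)$. The number of pairs and the coefficients depend only on the $t_l$, on $\beta$, and on independent randomness.
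\end{lemma}

\begin{proof}
Let $\lambda=\|b\|$. We first generate a Poisson variable $M$ with mean $\lambda^2/2$. The variable $(t_1^2+t_2^2)/2$ is exponential with mean $\lambda^2$. It exceeds an independent exponential variable of mean $2\beta^2$ with probability $p=\lambda^2/(\lambda^2+2\beta^2)\le1/3$. Huber's factory therefore provides $2p$-coins.

Following the power series device of \cite{nacu}, choose $k\ge1$ with probability $2^{-k}$, flip $k$ such coins, and declare success if all of them succeed. The success probability is $\sum_{k\ge1}p^k=\lambda^2/(2\beta^2)$. Repeat this experiment a Poisson number of times, with mean $\beta^2$, and let $M$ count the successes. Then $M$ has the required distribution, and at most $C\beta^2$ pairs have been used in expectation.

Take $2M+1$ fresh pairs, and let $t\in\R^{2M+1}$ be the vector of their inner products. Draw a sign $\eta$ and return $X$, where
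\[
\Prob(\eta=\pm1\mid t)=\frac{e^{\pm\|t\|}}{2\cosh\|t\|},\qquad X=\frac{\eta}{\|t\|}\sum_lt_lu_l .
\]
The components of the $u_l$ orthogonal to $b$ are independent of the $t_l$. Given $(M,t,\eta)$, the projection of $X$ onto $b^\perp$ is therefore standard Gaussian.

The component of $X$ along $b/\lambda$ is $\eta r$, with $r=\|t\|/\lambda$. Given $M$, the variable $r$ has the chi distribution with $2M+1$ degrees of freedom. As in the classical Poisson representation of the noncentral chi-squared law, its density is
\[
\sum_{k\ge0}e^{-\lambda^2/2}\frac{\lambda^{2k}}{2^kk!}\cdot\sqrt{\frac2\pi}\,\frac{2^kk!}{(2k)!}\,r^{2k}e^{-r^2/2}
=\sqrt{\frac2\pi}\,e^{-(\lambda^2+r^2)/2}\cosh(\lambda r).
\]
Since $\lambda r=\|t\|$, the choice of sign gives $\eta r\sim\N(\lambda,1)$. Finally, $\E(2M+1)\le1+\beta^2$.
\end{proof}

\subsection{Convergence and cost}\label{sec:proofupper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
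Let $\Delta=\|\bar g(v_\star)-g(v_\star)\|$. By \eqref{eq:apriori} with $\delta=\kappa$, we have $\|z-H(v_\star)\|\le3RS$, so $\Delta\le(3\kappa S-\frac18)_+$. For small $\kappa_0$, \eqref{eq:tail} gives
\begin{equation}\label{eq:trunc}
\E\Delta\le C\kappa e^{-c/\kappa^2}\le\epsilon/8 .
\end{equation}

(a) Start at $x_0=w$ and iterate $x_k=w+\Sigma\bar g(x_{k-1})$. By \eqref{eq:stat} and \eqref{eq:lip},
\[
\|x_k-v_\star\|\le\tfrac14\|x_{k-1}-v_\star\|+\Delta ,
\]
and $\E\|x_0-v_\star\|\le C\kappa$. Finite differences give $\bar g$ to any prescribed tolerance from $d+1$ evaluations. Hence $C\log(\kappa/\epsilon)$ iterations suffice.

(b) We run $J$ independent copies of Algorithm~\ref{alg:main}, so it is enough to analyze one.

\emph{Step 1: the coupling.} Put $\xi_k=\sigma_k(\zeta_k-b_k)$ for $k\ge1$. Given the past, $\xi_k$ has distribution $\N(0,\sigma_k^2I)$. Thus $z,\xi_0,\dots,\xi_{k_*}$ are independent, and $\xi=\sum_{k=0}^{k_*}\xi_k$ is standard Gaussian and independent of $z$. Let $w$ and $v_\star$ correspond to the perturbation $(z,\xi)$. The updates telescope to
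\[
x_{k_*}=w+\Sigma\bar g(x_{k_*-1}).
\]
Write $D_k=\|x_k-x_{k-1}\|$ for $k\ge1$, and $D_0=1$. By \eqref{eq:stat} and \eqref{eq:lip},
\begin{equation}\label{eq:final}
\|x_{k_*}-v_\star\|\le\Lambda(x_{k_*})D_{k_*}+\tfrac14\|x_{k_*}-v_\star\|+\Delta .
\end{equation}

\emph{Step 2: moments.} By \eqref{eq:lip}, we have $\|b_k\|\le\beta_k:=\Lambda(x_{k-1})D_{k-1}/\sigma_k$. This bound is known once $H(x_{k-1})$ has been evaluated. Also $D_k\le\|\xi_k\|+\frac14D_{k-1}$, and $(\E\|\xi_k\|^4)^{1/4}\le2\cdot2^{-k}$ for $k\ge1$. Induction gives $(\E D_k^4)^{1/4}\le4\cdot2^{-k}$.

The vector $z-Ax_0=(I+AA^\top)^{-1}(z-A\xi_0)$ is Gaussian, with mean of norm at most $\|y\|$ and covariance at most $I_n$. Since $\|z-H(x_k)\|\le\|z-Ax_0\|+L\sum_{l=1}^kD_l+1$, we get $(\E\Lambda(x_k)^4)^{1/4}\le C\kappa$. The Cauchy--Schwarz inequality, \eqref{eq:trunc} and \eqref{eq:final} now give
\[
\E\beta_k^2\le C\kappa^2d,\qquad \E\|x_{k_*}-v_\star\|\le C\kappa2^{-k_*}+\epsilon/6 .
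\]
Choose $k_*\le C\log(\kappa/\epsilon)$ so that the error is at most $\epsilon/3$.

To draw $\zeta_k$, apply Lemma~\ref{lem:gauss} to $(b_k,1)\in\R^{d+1}$ with the bound $(1+\beta_k^2)^{1/2}$, and keep the first $d$ coordinates. The expected total number of pairs is at most $C(1+\kappa^2d)k_*$.

\emph{Step 3: finite differences.} Each pair enters the algorithm only through $u\in\R^d$ and $t=\ip{b_k}{u}+u'$, where the extra coordinate $u'\sim\N(0,1)$ is used nowhere else. In the identity
\[
\ip{\bar g(x)}{u}=\ip{Df(x)u}{\Pi(z-H(x))}-\ip{f(x)}{Au},
\]
replacing $Df(x)u$ by $(f(x+\nu u)-f(x))/\nu$ causes an error of at most $\nu\|u\|^2/16$. Two new evaluations therefore give $\ip{b_k}{u}$ to any tolerance $\omega>0$. Given the past and $u$, the exact and approximate values of $t$ are Gaussians of unit variance whose means differ by at most $\omega$. They can be coupled to agree with probability at least $1-\omega$.

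Modify both the exact and the approximate algorithm to return $x_0$ if more than $T_0$ pairs are requested, or if $\|x_{k_*}-x_0\|>T_0$. For the exact algorithm, Step 2 bounds the expected number of pairs and $\E\|x_{k_*}-x_0\|^2$ uniformly in $H$. By the Markov and Cauchy--Schwarz inequalities, the modification adds at most $\epsilon/3$ to its error when $T_0$ is large.

The two modified algorithms can be coupled to agree except with probability $\omega T_0$. Their outputs always differ by at most $2T_0$, and each uses at most $T_0$ pairs. With $\omega=\epsilon/(6T_0^2)$, the approximation adds at most $\epsilon/3$ to the error and at most one to the expected number of pairs. The algorithm makes two evaluations per pair and one per stage, which proves (b).
\end{proof}

\subsection{Ensemble Kalman RMLE and the posterior}\label{sec:proofcomparison}

The next proof perturbs the product representation of the linear iteration in \cite[Proposition~3.1]{SQ}.

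\begin{proof}[Proof of Proposition~\ref{prop:ek}]
The vectors $(v_0^{(j)},z^{(j)}-y,\xi^{(j)})$ are independent and standard Gaussian in $\R^{2d+n}$. With probability at least $1-Ce^{-cJ}$, their sample mean has norm at most $1$ and their sample covariance lies between $I/2$ and $2I$; see \cite[Theorem~4.6.1]{vershynin}. We work on this event.

The iteration \eqref{eq:ek} commutes with linear changes of variable, so we use $x=\Sigma^{-1/2}v$. Then $\bar H=Gx+F(x)$, with
\[
G=\begin{bmatrix}A\\ I\end{bmatrix}\Sigma^{1/2},\qquad G^\top G=I,\qquad \|F\|\le\kappa/R,\qquad G^\top\bar z=\Sigma^{-1/2}w .
\]
Let $C_i=\Cov[x_i]$ and $M_i=(I+C_i)^{-1}$. If $F$ is omitted, the gain is $K_i^0=(I-M_i)G^\top$. Hence each member satisfies
\[
x_{i+1}=M_ix_i+(I-M_i)G^\top\bar z+r_i,\qquad r_i=(K_i-K_i^0)(\bar z-Gx_i)-K_iF(x_i).
\]
Put $T_0=I$ and $T_{i+1}=M_iT_i$, so that $\|T_i\|\le1$. Then
\[
x_i=T_ix_0+(I-T_i)G^\top\bar z+e_i,\qquad e_0=0,\qquad e_{i+1}=M_ie_i+r_i .
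\]

Suppose that $\|e_i\|_J\le1/8$. For a unit vector $p$, the quantity $\ip{p}{x_i-e_i}$ is the same affine function of $(v_0,z,\xi)$ for all members. Its coefficient vector has squared norm
\[
\|\Sigma^{-1/2}T_i^\top p\|^2+\|p-T_i^\top p\|^2\in[\tfrac12,C].
\]
Its sample standard deviation is therefore between $1/2$ and $C$, while that of $\ip{p}{e_i}$ is at most $1/4$. Thus $I/16\preceq C_i\preceq CI$, and $\|M_i\|\le16/17$.

It follows that $\|\Cov[x_i,F(x_i)]\|_F$ and $\|\Cov[F(x_i)]\|_F$ are at most $C\kappa/R$. The resolvent identity gives $\|K_i-K_i^0\|_F\le C\kappa/R$ and $\|K_i\|\le C$. The ensemble $\bar z-Gx_i$ has sample mean of norm at most $CR$ and sample covariance at most $CI$. Hence $\|r_i\|_J\le C\kappa$, and
\[
\|e_{i+1}\|_J\le\tfrac{16}{17}\|e_i\|_J+C\kappa .
\]
For small $\kappa_0$, induction gives $\|e_i\|_J\le17C\kappa\le1/8$ and $\|T_i\|\le(16/17)^i$ for all $i$.

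Finally, $\|x_0-G^\top\bar z\|_J\le C(\sqrt d+R)$ and $\|v_i-w\|_J\le\|x_i-G^\top\bar z\|_J$. By \eqref{eq:apriori}, $\|w-v_\star\|_J\le2\kappa\|S\|_J\le C\kappa$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Let $\pi_0=\N(\Sigma A^\top y,\Sigma)$. The posterior is proportional to $e^{V}\pi_0$, where $V(v)=\ip{y-Av}{f(v)}-\frac12\|f(v)\|^2$. With $U(v)=\kappa\|y-Av\|/R$, we have $-U-\kappa\le V\le U$.

Use rejection sampling. Propose from the distribution proportional to $e^U\pi_0$, which does not involve $f$, and accept with probability $e^{V-U}$. Each trial takes one evaluation. The expected number of trials is
\[
\frac{\E_{\pi_0}e^U}{\E_{\pi_0}e^V}\le e^\kappa\big(\E_{\pi_0}e^U\big)^2 .
\]
Under $\pi_0$, the vector $y-Av$ is Gaussian, with mean of norm at most $\|y\|$ and covariance at most $I_n$. Gaussian concentration and \eqref{eq:assume} give $\E_{\pi_0}e^U\le e^{(1+L)\kappa+\kappa^2/2}$.
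\end{proof}

\section{Conclusion}\label{sec:conclusion}

For linear forward maps, an ensemble can share the cost of differentiation among its members. This work shows that, for RMLE, the sharing stops at the size $\kappa$ of the nonlinearity. In the regime of Corollary~\ref{cor:tight}, an error of $c_0\kappa$ costs $\Theta(d)$ evaluations per member if the perturbed problems must be solved, and $\Theta(\kappa^2d)$ if only their distribution matters. The error $O(\kappa)$ of ensemble Kalman RMLE is thus of the best order available at its cost. On the same class the posterior costs at most $1+O(\kappa)$ per sample, so a derivative-free correction for weak nonlinearity is cheaper when it targets the posterior directly.

Three questions remain. Our upper and lower bounds differ by the factor $\log(\kappa/\epsilon)$ when $\epsilon\ll\kappa$. The range $J\le\exp(d^{1/4})$ and the dependence on $L$ have not been optimized. Finally, the analysis of Algorithm~\ref{alg:main} assumes exact evaluations and very small difference steps, and we have not tested it numerically or studied it under inexact evaluations.

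\end{document}
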